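# Forward and Backward Bayes Envelopes for Sequences with Apparent Markov Structure

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The $k$th-order Bayes envelope of a long binary sequence is compared with that of the same sequence read backward. For $k\ge2$, the advantage over coin tossing in one direction is at most $k-1$ times that in the other, and this factor is attained. For $k\ge6$, the largest ratio of the two error rates is within 1 of $k/2$. The largest backward advantage compatible with a forward advantage $\varepsilon$ is found asymptotically as $k\to\infty$, provided $k\varepsilon\to\infty$ or $k\varepsilon\to0$. In the first case the known entropy bound is attained. In the second it is too large by an unbounded factor, and a different formula replaces it.**

## I. Introduction

Cover and Shenhar [1] showed that a sequential predictor can asymptotically achieve, on every binary sequence, the score of the best rule that looks at the preceding $k$ terms. This score is the $k$th-order Bayes envelope. We ask how much it depends on the end from which the sequence is read. No underlying process is assumed, and the results concern the limit of long sequences.

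Suppose that two statisticians are given the same tape, one reading from the left and the other from the right. If they are asked to compress it with a $k$th-order model, neither is better off, since the two conditional entropies agree apart from end effects.

Next suppose that they are asked to guess its terms. For $k=0$ their envelopes are plainly equal. They remain equal for $k=1$ and $k=2$, because a binary word of length three occurs as often as its reversal, again apart from end effects.

One might now expect equality for all $k$. Consider, however, the periodic repetition of

$$00101100100110011$$

with $k=3$. In each period,

i) 001 is followed twice by each symbol, and 010 once by each;

ii) 011 is preceded twice by 0 and once by 1, and 100 once by 0 and three times by 1;

iii) no other context leaves any doubt in either direction.

The envelope is therefore $14/17$ from the left and $15/17$ from the right.

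How large can the difference be? Call twice the envelope minus one the *advantage*. We shall see that the largest ratio of the two advantages is exactly $k-1$ for $k\ge2$, and that the largest ratio of the two error rates is within 1 of $k/2$ for $k\ge6$.

We then hold the forward advantage to $\varepsilon$ and let $k$ grow. If $k\varepsilon\to\infty$, equality of the entropies is asymptotically the only restriction on the backward advantage. If $k\varepsilon\to0$, the finite memory imposes a much stronger restriction, which we determine. For example, if also $\ln(1/\varepsilon)=o(k)$, the largest backward advantage is asymptotic to $\varepsilon\sqrt{2k\ln(1/(k\varepsilon))}$.

## II. Preliminaries

Let $x(n)\in\{0,1\}^n$, $n>k$, and let $n(w)$ count the occurrences of the word $w$. The forward and backward advantages are

$$a_k=\sum_{z\in\{0,1\}^k}\frac{|n(z1)-n(z0)|}{n-k},\qquad b_k=\sum_{z\in\{0,1\}^k}\frac{|n(1z)-n(0z)|}{n-k}.\tag{1}$$

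The envelope of $x(n)$ is $(1+a_k)/2$, and that of its reversal is $(1+b_k)/2$. The corresponding error rates are $e_k=(1-a_k)/2$ and $e_k'=(1-b_k)/2$.

We write $\log$ for $\log_2$ and $h$ for the binary entropy function. Put

$$C(\theta)=1-h\Big(\frac{1-\theta}{2}\Big)=\frac1{\ln2}\sum_{i\ge1}\frac{\theta^{2i}}{2i(2i-1)},\qquad \Theta(t)=C^{-1}(\min\{t,1\}),$$

for $0\le\theta\le1$ and $t\ge0$. Then $C$ is convex, $\Theta$ is concave and nondecreasing with $\Theta(0)=0$, and

$$\frac{\theta^2}{2\ln2}\le C(\theta)\le\theta^2,\qquad \sqrt{\min\{t,1\}}\le\Theta(t)\le\sqrt{2t\ln2}.\tag{2}$$

The last bound is asymptotically exact as $t\to0$.

The envelope of [1] is the starting point of the theory of predictability of Feder, Merhav, and Gutman [2]. Shannon [3] noted the equality of forward and backward entropies and experimented with guessing text in reverse. The sharp relations between entropy and error probability are Fano's inequality and that of Hellman and Raviv [4]; see Feder and Merhav [5]. They give $2e_k\le h(e_k')$, which is the only general comparison of the two envelopes known to us. The closest earlier work is that of Cohen, Merhav, and Weissman [6], who used entropy to bound the effect of any change of scanning order on the error rate by about $0.16$. These bounds do not involve $k$ and leave both of our ratios unbounded. Time asymmetry of other quantities has been studied for the memory of optimal predictors [7] and for the logarithmic loss of trained language models [8].

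Section III restates the problem in terms of stationary laws. Section IV treats the ratio of advantages and Section V the ratio of error rates. Section VI finds the largest backward advantage for a given forward advantage.

## III. A Formal Description of the Attainable Pairs of Scores

Regard a word of length $k+1$ as an edge from its first $k$ letters to its last $k$ letters. These edges form the de Bruijn graph of order $k$. A probability law $P$ on the edges is *stationary* if inflow equals outflow at every vertex.

Closing $x(n)$ into a circle makes its word frequencies stationary and changes each quantity in (1) by at most $2k/n$. Conversely, a stationary law is a nonnegative combination of cycles. It is approached by sequences that follow each cycle for the appropriate fraction of the time. Thus the limit points of $(a_k,b_k)$ as $n\to\infty$ are exactly the pairs

$$a_k=\sum_z|P(z1)-P(z0)|,\qquad b_k=\sum_z|P(1z)-P(0z)|\tag{3}$$

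with $P$ stationary. We work with (3) from now on. Our goal is to evaluate

$$B_k(\varepsilon)=\max\{b_k:a_k\le\varepsilon\},\qquad F_k(\delta)=\max\{e_k:e_k'\le\delta\}.$$

Every stationary law extends to a stationary $k$th-order Markov process $\{x_t\}$. For any stationary process, let $X_t=2x_t-1$ and define the martingales

$$f_j=E[X_0\mid x_{-j},\dots,x_{-1}],\qquad g_j=E[X_0\mid x_1,\dots,x_j].$$

Then $a_j=E|f_j|$ and $b_j=E|g_j|$ are nondecreasing in $j$. Equality of the two conditional entropies says that $EC(|g_k|)=EC(|f_k|)$, and the latter is at most $a_k$. Hence

$$b_k\le\Theta(a_k),\qquad Eg_k^2\le2a_k.\tag{4}$$

The first inequality is the entropy bound $2e_k\le h(e_k')$.

Three observations will serve in the constructions. First, $b_k\ge E[X_0\gamma]$ for every guess $\gamma=\gamma(x_1,\dots,x_k)\in[-1,1]$. Second, by (3), mixing $P$ with fair coin tossing multiplies both advantages by the weight given to $P$.

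Third, for $S\subseteq\{0,1\}^k$, let the *$S$-source* be any stationary Markov process that emits 1 after a word of $S$ and tosses a fair coin otherwise. It satisfies

$$a_k=P(S),\qquad E[X_j\phi]=E\big[\phi\,1\{x_{j-k}\cdots x_{j-1}\in S\}\big]\tag{5}$$

for every bounded function $\phi$ of the terms before time $j$.

## IV. The Largest Ratio of Advantages

Let $z$ be a word of length $j-1$ and positive probability. Let $U,V\in\{-1,1\}$ be the signs of the terms just before and just after an occurrence of $z$. Put

$$u(z)=E[U\mid z],\qquad v(z)=E[V\mid z],\qquad r(z)=E[UV\mid z].$$

Given $z$, the mean of $|E[U\mid z,V]|$ is $\frac12|u+r|+\frac12|u-r|=\max\{|u|,|r|\}$. The same calculation applies with $U$ and $V$ exchanged. Summing over $z\in\{0,1\}^{j-1}$, we obtain

$$b_j=\sum_zP(z)\max\{|u|,|r|\},\quad a_j=\sum_zP(z)\max\{|v|,|r|\},\quad b_{j-1}=\sum_zP(z)|u|.\tag{6}$$

*Theorem 1:* Every stationary law has $a_k=b_k$ for $k\le2$, and

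$$b_k\le a_2+a_3+\cdots+a_k\le(k-1)a_k,\qquad k\ge2.\tag{7}$$

For each $k\ge2$ there is a stationary law with $b_k=(k-1)a_k>0$.

Thus reversal preserves at least the fraction $1/(k-1)$ of the advantage, and sometimes no more.

*Proof:* Stationarity gives $P(001)=P(00)-P(000)=P(100)$, and likewise $P(011)=P(110)$. The other words of length three are palindromes. Hence $a_k=b_k$ for $k\le2$. By (6), $b_j\le b_{j-1}+a_j$, and (7) follows by induction.

For equality take the $S$-source with $S=\{0^{k-1}1\}$, and let $\pi=P(S)=a_k$. We have $\pi>0$, since otherwise the source would be fair coin tossing, for which $\pi=2^{-k}$.

Let the backward guess be the opposite of the term that follows the first 1 in view:

$$\gamma=-\sum_{j=2}^kX_j\,1\{x_1\cdots x_{j-1}=0^{j-2}1\}.$$

The events in the sum are disjoint, so $|\gamma|\le1$. If $x_{j-k}\cdots x_{j-1}=0^{k-1}1$, then the $j$th event occurs and $X_0=-1$. By (5), each summand therefore contributes $\pi$ to $E[X_0\gamma]$. Hence $b_k\ge(k-1)\pi$. ∎

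## V. Nearly Predictable Sequences (A Shift-Register Construction)

To make the forward error much larger than the backward error, we shall place in the de Bruijn graph a long cycle, together with a binary tree that leaves the cycle at its root and rejoins it at every leaf. A forward reader must guess at each branching. A backward reader can err only where the tree rejoins the cycle.

Let $d\ge3$, and let $\alpha$ be a primitive element of $GF(2^d)$ with minimal polynomial $Y^d+p_1Y^{d-1}+\cdots+p_d$. We use the standard shift-register change of variables [9], with *input*

$$s_t=x_t+p_1x_{t-1}+\cdots+p_dx_{t-d}\pmod2.$$

Since $p_d=1$, a word of length $d+3$ corresponds bijectively to its last $d$ letters and its last three inputs. The vector of the last $d$ letters evolves by $\mathbf x\mapsto M\mathbf x+s\mathbf e$, where $M$ is a companion matrix and $\mathbf e\ne0$. By irreducibility, $q(M)\mathbf e\mapsto q(\alpha)$, for polynomials $q$ over $GF(2)$, is a linear isomorphism onto $GF(2^d)$. The graph of order $d+3$ thus becomes

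$$(\zeta,\sigma_1\sigma_2\sigma_3)\longrightarrow(\alpha\zeta+s,\ \sigma_2\sigma_3s),\qquad\zeta\in GF(2^d),\ s\in\{0,1\}.$$

The vertices $(\zeta,000)$ with $\zeta\ne0$ form the *main cycle*, of length $2^d-1$.

A *round* consists of the three inputs $1,m,0$. Its effect on $\zeta$ is

$$\Phi_m(\zeta)=\beta\zeta+\alpha^2+m\alpha,\qquad\beta=\alpha^3.$$

The order of $\beta$ is at least $(2^d-1)/3>2^{d/2}-1$. Hence $\beta$ lies in no proper subfield and has degree $d$. The fixed point of $\Phi_m$ is $\zeta_m=(\alpha^2+m\alpha)/(1+\beta)\ne0$.

Given $i\in\{0,1\}$, write each field element uniquely as $\zeta_i+\alpha q(\beta)$ with $\deg q<d$, and call $q$ its *label*. On labels of degree less than $d-1$, including zero, $\Phi_i$ acts as $q\mapsto Yq$ and $\Phi_{1-i}$ as $q\mapsto Yq+1$.

The labels for $i=0$ and $i=1$ differ by the polynomial $q^*$ with $(1+\beta)q^*(\beta)=1$. Since $(1+Y)q^*+1$ is nonzero and vanishes at $\beta$, we have $\deg q^*=d-1$. We may therefore fix $i$ so that

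$$\Phi_0(\zeta)\ne0\quad\text{whenever the label of }\zeta\text{ has degree }d-1.\tag{8}$$

A *tour* starts at $(\zeta_i,000)$ and consists of

i) one round with $m=1-i$, which produces the label 1;

ii) $d-1$ rounds with $m$ chosen by fair coins, which produce a label of degree $d-1$;

iii) one round with $m=0$;

iv) zero inputs until the second subsequent arrival at $(\zeta_i,000)$.

By (8), the first input of iv) leads to the main cycle. The mean length $\Lambda$ of a tour is at most $3(d+1)+2^{d+1}-2\le2^{d+2}$.

After the first, second, and third inputs of a round, the last three inputs lie respectively in

$$\{001,101\},\qquad\{010,011\},\qquad\{100,110\}.$$

These sets are disjoint and omit 000. A vertex reached in i)–iii) therefore determines the inputs so far in its round, and hence the label at the start of that round. This label records all earlier choices. So these vertices form a tree disjoint from the main cycle.

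The mean edge counts of a tour, divided by $\Lambda$, form a stationary law. A forward reader makes $\frac12$ error on average at each of the $d-1$ branchings. He makes one more at the starting vertex, whose two exits are each used once. A backward reader who always expects the main cycle to continue errs once per tour. Thus

$$e_{d+3}=\frac{d+1}{2\Lambda},\qquad e'_{d+3}\le\frac1\Lambda.\tag{9}$$

*Theorem 2:* For $k\ge1$, every stationary law satisfies

$$e_k\le\Big(\frac k2+1\Big)e_k'.\tag{10}$$

For $k\ge6$ and $0<\delta\le1/32$,

$$\Big|\frac{F_k(\delta)}\delta-\frac12\min\Big\{k,\log\frac1\delta\Big\}\Big|\le1.\tag{11}$$

In particular, for $k\ge6$ the supremum of $e_k/e'_k$ is within 1 of $k/2$.

*Proof:* By reversal it suffices to prove (10) with $e_k$ and $e_k'$ exchanged. At each vertex select an outgoing edge of greatest probability and call it *predicted*. The remaining *error edges* have total probability $e_k$. Call a vertex *cyclic* if it lies on a cycle of predicted edges, and *transient* otherwise. The contribution of a vertex to $e_k'$ is the smaller of its two inflows.

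At a cyclic vertex, this is at most the inflow on the edge not belonging to its cycle. By stationarity, the sum of these inflows equals the flow on the error edges leaving cyclic vertices. The cyclic vertices thus contribute at most $e_k$.

For transient $z$, let $\nu(z)-1$ be the number of vertices, including $z$, whose predicted path passes through $z$. Some vertex is cyclic, so $\nu(z)\le2^k$. Give weight $\nu(z)$ to the predicted edge leaving $z$, and weight 1 to every error edge.

If the edges entering a transient $z$ have weights $\nu_0,\nu_1$ and probabilities $P_0,P_1$, then $\nu_0+\nu_1=\nu(z)$. Therefore

$$2\min\{P_0,P_1\}\le P_0\log\frac{\nu(z)}{\nu_0}+P_1\log\frac{\nu(z)}{\nu_1},\tag{12}$$

because both logarithms are nonnegative and their sum is at least 2.

Call a predicted edge between transient vertices *inner*. Sum (12) over transient $z$, writing $P_0+P_1$ as the outflow of $z$. The terms for inner edges cancel, and what remains is at most $k$ times the flow leaving transient vertices on other edges. By stationarity, this flow equals the flow entering transient vertices on edges that are not inner. All such edges are error edges. The transient vertices therefore contribute at most $ke_k/2$, which proves (10).

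The upper bound in (11) follows from (10) and from $2e_k\le h(\delta)\le\delta(\log(1/\delta)+2)$.

For the lower bound take $d=\min\{k-3,\lfloor\log(1/\delta)\rfloor-2\}\ge3$. Extend the law in (9) to a Markov process of order $d+3$. Its reversal is Markov of the same order, so both error rates are unchanged at order $k$.

Mix this process, with weight $\delta\Lambda\le1$, with the constant sequence of zeros. A tour never visits $(0,000)$, so the two components share no context. Hence $e_k'\le\delta$ and $e_k=\delta(d+1)/2$, which gives (11). ∎

## VI. The Largest Backward Advantage for a Given Forward Advantage

We need one binomial estimate. Let $\Sigma_N$ be a sum of $N$ independent fair signs, and let $\rho\ge0$. Then

$$\Pr\{\Sigma_N\ge T(N,\rho)\}\ge2^{-\rho-1},\qquad T(N,\rho)=N\Theta(\rho/N)-4\sqrt N.\tag{13}$$

This is clear if $T\le0$. Otherwise $[T,T+4\sqrt N]$ contains at least $\sqrt N$ possible values of $\Sigma_N$. Each has probability at least $2^{-\rho}/\sqrt{2N}$, by the standard bound $\binom Ni\ge2^{Nh(i/N)}/\sqrt{2N}$ [10, Ch. 10].

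The upper bound below rests on the fact that $\{f_j\}$ and $\{g_j\}$ have the same expected variation. Its estimate of that variation is related to those of Mertens and Zamir [11] and Neyman [12]. The last construction uses random coding, with each block carrying a description of its neighbor, as in Gossner, Hernández, and Neyman [13].

*Theorem 3:* Let $k\to\infty$, and let $\varepsilon=\varepsilon(k)\in(0,1]$. If $k\varepsilon\to0$, then

$$B_k(\varepsilon)\sim k\varepsilon\,\Theta\Big(\frac1k\log\frac1{k\varepsilon}\Big).\tag{14}$$

If $k\varepsilon\to\infty$, then

$$B_k(\varepsilon)\sim\Theta(\varepsilon).\tag{15}$$

Thus the entropy bound is asymptotically attained above the scale $\varepsilon=1/k$. Below that scale, (2) and (14) give $B_k(\varepsilon)/\Theta(\varepsilon)\to0$.

*Proof of the upper bound in (14):* Put $y=k\varepsilon$, which we may assume is at most $\frac12$, and $D=\log(1/y)$. Since $D\to\infty$, (2) gives

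$$k\Theta(D/k)/\sqrt k\to\infty.\tag{16}$$

Suppose $a_k\le\varepsilon$. In the notation of Section IV, let $c=r-uv$ be the covariance of $U$ and $V$ given $z$. Since $V$ takes only two values,

$$E[U\mid z,V]-u=\frac{c\,(V-v)}{1-v^2},$$

with the right side read as zero if $|v|=1$. Given $x_1\cdots x_{j-1}=z$, the increment $g_j-g_{j-1}$ therefore has mean absolute value $|c|$ and mean square $c^2/(1-v^2)$. Symmetrically, given $x_{-j+1}\cdots x_{-1}=z$, we have $f_{j-1}=v$, and $f_j-f_{j-1}$ has mean absolute value $|c|$.

Write $\langle\phi\rangle=\sum_zP(z)\phi(z)$, the sum being over words of lengths $0,\dots,k-1$. Fix $0<\eta<1$ and divide these words into four classes:

$$\begin{aligned}
\mathrm I&:\ |v|\le y,\ |c|\le y; &\qquad \mathrm{II}&:\ |v|\le y,\ |c|>y;\\
\mathrm{III}&:\ |v|>y,\ |u|>\eta; & \mathrm{IV}&:\ |v|>y,\ |u|\le\eta.
\end{aligned}$$

Apply orthogonality to the increments of $g$ in class I, and the triangle inequality to the others. Since $|g_0|=a_0\le\varepsilon$,

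$$b_k\le\varepsilon+\Big(\frac43\langle c^21_{\mathrm I}\rangle\Big)^{1/2}+\langle|c|1_{\mathrm{II}}\rangle+\langle|c|1_{\mathrm{III}}\rangle+\langle|c|1_{\mathrm{IV}}\rangle.\tag{17}$$

For classes I and II, let $\psi(t)=t^2/(4y)$ when $|t|\le2y$, and $\psi(t)=|t|-y$ otherwise. This function is convex, and $0\le\psi(t)\le|t|$. If $|v|\le y$, then

$$\psi(v+t)-\psi(v)-\psi'(v)t\ge\omega(|t|),$$

where the convex function $\omega(t)$ equals $t^2/(4y)$ for $t\le y$, and $t/2-y/4\ge t/4$ for $t>y$. Summing along the martingale $f$ and using Jensen's inequality gives

$$\langle\omega(|c|)1_{\mathrm I\cup\mathrm{II}}\rangle\le E\psi(f_k)\le\varepsilon.$$

Hence

$$\langle c^21_{\mathrm I}\rangle\le4y\varepsilon=4k\varepsilon^2,\qquad\langle|c|1_{\mathrm{II}}\rangle\le4\varepsilon.\tag{18}$$

For class III, orthogonality gives $\langle c^2\rangle\le Ef_k^2\le\varepsilon$. By (4),

$$\langle1_{\mathrm{III}}\rangle\le\sum_{j<k}\Pr\{|g_j|>\eta\}\le2k\varepsilon/\eta^2.$$

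The Cauchy–Schwarz inequality now yields

$$\langle|c|1_{\mathrm{III}}\rangle\le\varepsilon\sqrt{2k}/\eta.\tag{19}$$

For class IV, put $Z_j=x_{-j+1}\cdots x_{-1}$ and

$$W=\sum_{j=1}^k1_{\mathrm{IV}}(Z_j)\,\operatorname{sgn}c(Z_j)\,\big(X_{-j}-u(Z_j)\big).$$

The summands are martingale differences, and $\langle|c|1_{\mathrm{IV}}\rangle=E[X_0W]=E[f_kW]$.

Let $\kappa=(1+\eta)/(1-\eta)$. For a sign $U$ with mean $u\in[-\eta,\eta]$, the second derivative in $\lambda$ of $\ln E\exp(\lambda(U-u))$ is

$$\operatorname{sech}^2(\lambda+\operatorname{artanh}u)\le\kappa\operatorname{sech}^2\lambda.$$

Integrating twice gives $E\exp(\lambda(U-u))\le(\cosh\lambda)^\kappa$ for all real $\lambda$.

The summands of $W$ vanish until $|f_j|$ has exceeded $y$. The event $A$ that this happens for some $j<k$ has probability at most $\varepsilon/y$, by Doob's maximal inequality. Conditioning on the first such $j$, we obtain for $\lambda>0$

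$$E\big[1_A\exp(\lambda|W|)\big]\le\frac{2\varepsilon}y(\cosh\lambda)^{\kappa k}.$$

Define $\tau>0$ by $\lambda\tau=\ln(1/y)+\kappa k\ln\cosh\lambda$. Since $|f_k|\le1$ and $W=0$ off $A$,

$$|f_kW|\le\tau|f_k|+(|W|-\tau)^+\le\tau|f_k|+\frac{1_A}\lambda\exp\big(\lambda(|W|-\tau)-1\big).$$

Taking expectations,

$$E|f_kW|\le\varepsilon\Big(\tau+\frac1\lambda\Big)\le\kappa k\varepsilon\,\frac{t\ln2+\ln\cosh\lambda}\lambda,\qquad t=\frac{D+2}k.$$

If $t<1$, the last fraction equals $\Theta(t)$ at $\lambda=\operatorname{artanh}\Theta(t)$. If $t\ge1$, it tends to $1=\Theta(t)$ as $\lambda\to\infty$. Together with (17)–(19), this gives

$$b_k\le\kappa k\varepsilon\,\Theta\Big(\frac{D+2}k\Big)+\varepsilon\Big(5+3\sqrt k+\frac{\sqrt{2k}}\eta\Big).$$

The last term is negligible by (16), and $\Theta((D+2)/k)\sim\Theta(D/k)$ by concavity. Let $k\to\infty$ and then $\eta\to0$. ∎

*Proof of the lower bound in (14):* We let one forced symbol announce that a long block before it has a large excess of ones.

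Put $\ell=\lceil\log2k\rceil$ and $N=k-\ell-2$. Take $\rho\ge0$ with $T=T(N,\rho)>0$. Let $S$ consist of the words $1w10^\ell$ in which $w\in\{0,1\}^N$ has no $\ell$ consecutive zeros and has at least $T$ more ones than zeros.

Both conditions on $w$ are preserved when a zero is changed to a one. By Harris's inequality [14], two such events are nonnegatively correlated under coin tossing. The first has probability at least $1-N2^{-\ell}\ge\frac12$, so (13) gives $|S|\ge2^{N-\rho-2}$.

In the $S$-source, a forced symbol is a 1 and follows $\ell$ zeros. No zero of a word in $S$ follows $\ell$ zeros, so each such word has probability at least $2^{-k}$. Therefore

$$a_k=P(S)\ge2^{-\ell-\rho-4}\ge\frac{2^{-\rho}}{64k}.$$

Let $J$ be the least $j\in[\ell+1,k]$ with $x_{j-\ell}\cdots x_{j-1}=0^\ell$. Guess $\gamma=X_J$, or $\gamma=0$ if there is no such $j$. The event $J=j$ depends only on terms before time $j$, and it occurs whenever $x_{j-k}\cdots x_{j-1}\in S$. By (5),

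$$E[X_0\gamma]=\sum_{j=\ell+1}^kE\big[X_01\{x_{j-k}\cdots x_{j-1}\in S\}\big]\ge T\,P(S),$$

since, as $j$ varies, $X_0$ runs through the signs of the letters of $1w1$. Mixing with fair coin tossing gives

$$B_k(\varepsilon)\ge\varepsilon\,T(N,\rho)\qquad\text{whenever }\varepsilon\le2^{-\rho}/(64k).\tag{20}$$

Take $\rho=D-6$. Then $T(N,\rho)\sim k\Theta(D/k)$ by concavity and (16). ∎

*Proof of (15):* The upper bound is (4). For the lower bound fix $0<\eta<1$, and put

$$N=\lfloor k/3\rfloor,\quad R=\lfloor(1-\eta)\varepsilon N\rfloor,\quad L=\lceil\log N\rceil,\quad s=\min\{\lfloor L/2\rfloor,\lfloor\sqrt R\rfloor\}.$$

All four tend to infinity, and $s=o(R)$. We shall choose a list of $2^R$ codewords of length $N$. The *correlation* of two words is their number of agreements minus their number of disagreements.

The source emits frames. Each frame receives an $R$-bit index $i$ from its predecessor and consists of

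i) a header containing the bits of $i$, with a 1 inserted at the beginning, after every $L-2$ bits, and at the end; its length is $R'=(1+o(1))R\le N$ for large $k$;

ii) $N-R'$ fair symbols, except that a 1 is forced after $L-1$ consecutive zeros;

iii) a forced 1, followed by fair symbols until $L-s$ consecutive zeros appear;

iv) $s$ forced zeros.

A run of $L$ zeros occurs at the end of each frame and nowhere else. The index passed on is that of the first codeword having greatest correlation with the $N$ symbols just before this run. These symbols lie within the frame, and their law $Q_i$ given $i$ does not depend on the code.

Whatever the preceding frames, the mean length of a frame is

$$\Lambda=N+1+(2^{L-s+1}-2)+s=(1+o(1))N.$$

The mean number of forced symbols, counting the header, is at most

$$R'+N2^{1-L}+1+s=(1+o(1))R.$$

The source is a finite-state machine driven by fair coins, and we run it in a stationary state. An unforced symbol is fair given the state and the past. Hence $a_k$ is at most the frequency of forced symbols, which is at most $(1+o(1))R/N\le\varepsilon$ for large $k$.

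Choose $2^{R-1}$ codewords independently and uniformly, and adjoin their complements. The greatest correlation is then never negative. Let $\rho=R-2-\log R$ and $T=T(N,\rho)$. By (13), a fixed word has greatest correlation below $T$ with probability at most $\exp(-2^{R-\rho-2})=\exp(-R)$. Some code therefore satisfies

$$\sum_iQ_i\{\text{greatest correlation}<T\}\le2^R\exp(-R)=o(1).$$

Fix such a code. If a run of $L$ zeros begins at some $j\in[1,N]$, the backward reader reads the header that follows it and guesses letter $N+1-j$ of the indicated codeword. Otherwise he sets $\gamma=0$. There is at most one such $j$, and the header is in view because $N+L+R'\le k$.

His total gain on a frame is the greatest correlation. Hence $b_k\ge(1-o(1))T/\Lambda$. Finally, $N\Theta(\varepsilon)/\sqrt N\ge\sqrt{N\varepsilon}\to\infty$, so concavity gives $T\ge(1-\eta-o(1))N\Theta(\varepsilon)$. Letting $\eta\to0$ completes the proof. ∎

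## VII. Remarks

For an individual sequence of length $n$ and $k\ge2$, Theorem 1 and Section III give $b_k\le(k-1)a_k+2k^2/n$. The predictor of [1] achieves the forward envelope in expectation to within $3\cdot2^k/\sqrt n+k/n$. It therefore collects asymptotically at least the fraction $1/(k-1)$ of the backward advantage on every sequence.

No sequential predictor can guarantee a larger fraction, whatever its memory. On the source of Section IV its expected advantage is at most $\pi$, while the expected empirical backward advantage is at least $(k-1)\pi$ by convexity.

By (4) and (15), the largest difference between the two envelopes tends, as $k\to\infty$, to

$$\max_p\Big\{\frac12h(p)-p\Big\}=\frac12\log\frac54\approx0.161.$$

The bound of [6] for arbitrary changes of scanning order is thus already approached by reversal.

Theorem 3 omits the case in which $k\varepsilon$ stays between two positive constants. There $B_k(\varepsilon)$ has order $k^{-1/2}$, by (4) and by (20) with $\rho=25$, but we have not found the leading constant. We have also not determined the largest ratio of error rates more closely than in Theorem 2.
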